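# Nearly Linear-Time Leave-One-Out Cross-Validation for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation asks for $n$ fits of a model, each with one data point deleted. Beyond least squares, the usual shortcuts replace the objective by a quadratic, and on worst-case data they have an error that no extra computation removes. We give an algorithm that is accurate on every data set. For $\ell_2$-regularized logistic regression with $N$ nonzero data entries, it computes the effect of deleting each point on that point's prediction, to relative error $\varepsilon$, in total time $e^{O(R)}\,\tilde O(N/\varepsilon^2+n/\varepsilon^4)$. Here $R$ is the largest squared feature norm divided by the regularization weight. The time is almost linear when $R=o(\log n)$. We show that this threshold is sharp: under the Strong Exponential Time Hypothesis, $n^{2-o(1)}$ time is necessary when $R=\omega(\log n)$. For support vector machines, a similar lower bound holds already at constant $R$. The algorithm extends to other losses with stable curvature and to deletions of several points.

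## 1 Introduction

This paper concerns regularized empirical risk minimization with a linear predictor,

$$
x^*=\arg\min_{x\in\mathbb R^d}\Big\{F(x)\overset{\rm def}{=}\sum_{j=1}^n\ell_j(\langle a_j,x\rangle)+\frac\lambda2\|x\|^2\Big\},\tag{1}
$$

and its $n$ leave-one-out solutions

$$
x_{-i}=\arg\min_{x\in\mathbb R^d}\big\{F(x)-\ell_i(\langle a_i,x\rangle)\big\},\qquad i=1,\dots,n.\tag{2}
$$

Each $\ell_j$ is a convex loss, and the $a_j$ are the rows of a matrix $A$ with $N$ nonzero entries. We call $\langle a_i,x_{-i}\rangle$ the *held-out prediction* of point $i$, and $\langle a_i,x_{-i}-x^*\rangle$ its *self-influence*.

These quantities are used in cross-validation [1], regression diagnostics [2], jackknife+ intervals [3], and measures of influence and memorization [4, 5]. Their average can be estimated from a few random folds, but diagnostics and memorization scores need a value for every point.

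Our main example is logistic regression, where $\ell_j(z)=\log(1+e^{-z})$ and the label is absorbed into $a_j$. The relevant scale is
$$R=\max\{1,\ \max_j\|a_j\|^2/\lambda\}.$$
For bounded features, $R=O(1)$ means that the *averaged* loss is regularized with weight $\Omega(1/n)$. One fit then takes $\tilde O(N)$ time [6, 7], so refitting $n$ times takes $\tilde O(nN)$.

For least squares, self-influences are explicit functions of leverage scores, and all leverage scores can be approximated with $\tilde O(\varepsilon^{-2})$ linear solves [8, 9]. For other losses, the standard shortcut is one Newton step from $x^*$ [2, 10, 11]. Two difficulties stand in the way of a guarantee.

- The Newton step can be wrong by a constant however large $n$ is. Take $\lambda=1$ and the points $\pm4e_1,\dots,\pm4e_{n/2}$. Every self-influence has magnitude $u\approx1.97$, the root of $u(1+e^u)=16$. The Newton step returns $1.6$. Can arbitrary accuracy be reached without assumptions on the design?
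- Correcting the Newton step means summing a nonlinear remainder over the other $n-1$ points, separately for each $i$. Can these $n$ inner sums be estimated without visiting $n^2$ pairs?

We answer both questions affirmatively when $R=o(\log n)$, and we show that the task becomes quadratically hard when $R=\omega(\log n)$.

| Method | Time for all $n$ points | Worst-case error |
|---|---|---|
| Refitting [6, 7] | $\tilde O(nN)$ | arbitrarily small |
| Newton step, infinitesimal jackknife [2, 10–13] | $O(nd^2+d^3)$ | $\Omega(1)$ |
| Newton step with sketched leverage scores [8] | $\tilde O(N/\varepsilon^2)$ | $\Omega(1)$ |
| This paper | $\tilde O(N/\varepsilon^2+n/\varepsilon^4)$ | relative error $\varepsilon$ |

*Table 1: Computing all self-influences in logistic regression with $R=O(1)$.*

### 1.1 Results

For logistic regression on any data set, we compute numbers $\hat z_1,\dots,\hat z_n$ that satisfy, with high probability,

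$$
|\hat z_i-\langle a_i,x_{-i}\rangle|\le\varepsilon\,|\langle a_i,x_{-i}-x^*\rangle|\qquad\text{for all }i.\tag{3}
$$

The time is $e^{O(R)}\tilde O(N/\varepsilon^2+n/\varepsilon^4)$. For constant $R$, the number of linear solves is $\tilde O(\varepsilon^{-2})$, as for least squares. For the pseudo-Huber loss, the factor $e^{O(R)}$ improves to $R^{O(1)}$. We know of no earlier algorithm that achieves (3) for logistic regression in nearly linear time and arbitrary dimension.

**Deleting several points.** The method is a data structure. After preprocessing, it handles the deletion of any fixed set of $O(1)$ points in time polylogarithmic in $n$ and $d$.

**Lower bounds.** Under the Strong Exponential Time Hypothesis (SETH), logistic regression with $R=\omega(\log n)$ requires $n^{2-o(1)}$ time, even for additive error 1 and polylogarithmic dimension. On these instances a single fit takes $n^{1+o(1)}$ time, so refitting is essentially optimal. For the hinge loss, no algorithm runs in time $n^{2-\Omega(1)}\operatorname{poly}(d,1/\varepsilon)$, even when $R\le5$.

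### 1.2 Our Technique

We take the full fit as a snapshot shared by all $n$ problems. Each problem is solved by gradient descent, preconditioned with the Hessian $H$ at the snapshot. The gradient is a linear term plus a sum of nonlinear remainders, one per data point.

- **The remainder can be subsampled.** If the prediction at point $j$ moves by $u_j$, its remainder has order $h_ju_j^2$, where $h_j$ is the curvature of $\ell_j$. These weights have a bounded sum. Hence $\tilde O(\varepsilon^{-2})$ terms, sampled in proportion to them, suffice.
- **The sample can be found without computing the weights.** We store each iterate as $H^{-1}A^\top\alpha$ with $\alpha$ sparse. Any linear sketch of $(u_j)_j$ is then a short combination of precomputed vectors. One sketch locates the sampled indices and another evaluates $u_j$ at those indices. The same sketches serve all $n$ problems.
- **The bias is harmless.** Passing approximate values of $u_j$ through the nonlinearity makes the gradient estimate biased. Both its bias and its noise are a small multiple of the distance to the snapshot, which gives a relative error bound.

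### 1.3 Related work

The Newton step and the infinitesimal jackknife are accurate when the curvature of (1) grows in proportion to $n$, so that each deletion is a small perturbation [10, 12, 13]. Higher-order expansions refine this regime [14]. Rahnama Rad and Maleki [11] prove consistency for Gaussian designs with $d$ proportional to $n$. Faster versions use approximate low rank [15] or randomized diagonal estimation [16]; they approximate the one-step formula and inherit its error. Other methods track the leave-one-out iterates during training [17], or share work among the folds of an incremental learner [18].

Snapshot control variates are the basis of SVRG [6], and Hessian-corrected versions appear in [19]. Biased gradient estimates whose error is controlled by the distance to a snapshot are analyzed for compositions of finite sums in [20, 21]. Our evaluation sketch is that of Spielman and Srivastava [8]. Our location sketch combines precision sampling [22], CountSketch [23] and bit testing [24]. Large off-diagonal entries of the hat matrix are sought in [9], and heavy-hitter sketches are used inside an interior point method in [25].

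Fine-grained lower bounds for training kernel machines were proved in [26]. In our hard instances training is easy, and only cross-validation is hard. We reduce from Rubinstein's theorem on approximate closest pairs [27]. Alman and Song [28] used that theorem to obtain an analogous threshold for softmax attention, and we follow their treatment of small distances.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $[n]=\{1,\dots,n\}$. Replacing $a_j$ by $a_j/\sqrt\lambda$ leaves all predictions unchanged, so we take $\lambda=1$. We assume that $n\ge2$ and that $A$ has no zero row or column, so $N\ge\max\{n,d\}$.

**Definition 1.** Fix $k\ge1$. For $\mathcal D\subseteq[n]$ with $|\mathcal D|\le k$, let $x_{-\mathcal D}$ minimize
$$F_{-\mathcal D}(x)=F(x)-\sum_{i\in\mathcal D}\ell_i(\langle a_i,x\rangle).$$
Put $\delta^*=x_{-\mathcal D}-x^*$, $\sigma=\max_j\|a_j\|$ and $R=\max\{1,k\sigma^2\}$.

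Leave-one-out is the case $k=1$. The algorithm needs two assumptions on the losses and none on the data.

**Assumption 1.** Each $\ell_j$ is twice continuously differentiable, with $|\ell_j'|\le1$ and $0<\ell_j''\le1$.

**Assumption 2.** There is $\rho\ge1$ such that, for all $j$, all $z\in\mathbb R$ and all $|u|\le R$,
$$|\ell_j''(z+u)-\ell_j''(z)|\le\rho\min\{1,|u|\}\,\ell_j''(z).$$

Appendix B shows that one may take $\rho=e^R$ for the logistic loss and $\rho=8R^3$ for the pseudo-Huber loss. We set $\kappa=8\rho^2R$.

We regard $x^*$ as given; Remark 2 covers an inexact fit. Define

$$
z_j=\langle a_j,x^*\rangle,\qquad g_j=\ell_j'(z_j),\qquad h_j=\ell_j''(z_j),\qquad E=\operatorname{diag}(\sqrt{h_j})\,A,\qquad H=I+E^\top E .
$$

Then $I\preceq H\preceq(1+nR)I$. For all $\delta\in\mathbb R^d$ and $e\in\mathbb R^n$,

$$
\|a_j\|_{H^{-1}}\le\sigma,\qquad \sum_jh_j\langle a_j,\delta\rangle^2\le\|\delta\|_H^2,\qquad \|A^\top e\|_{H^{-1}}^2\le\sum_j\frac{e_j^2}{h_j}.\tag{4}
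$$

The third inequality follows from the second by duality and Cauchy–Schwarz.

Running times count arithmetic operations, random draws, and evaluations of $\ell_j'$ and $\ell_j''$. The accuracy is $\varepsilon\in(0,1)$ and the failure probability is $p\in(0,1)$. The notation $\tilde O$ hides powers of $\log(nd\kappa/(\varepsilon p))$.

## 3 Sketched variance reduction for the leave-one-out problem

Let $\bar u$ be the projection of $u$ onto $[-R,R]$. Define the remainder

$$\psi_j(u)=\ell_j'(z_j+\bar u)-g_j-h_j\bar u .$$

For $\delta\in\mathbb R^d$, write $u_j=\langle a_j,\delta\rangle$ and set

$$
G(\delta)=H\delta-\sum_{i\in\mathcal D}(g_i+h_iu_i)\,a_i+\sum_{j\notin\mathcal D}\psi_j(u_j)\,a_j.\tag{5}
$$

Since $\nabla F(x^*)=0$, we have $G(\delta)=\nabla F_{-\mathcal D}(x^*+\delta)$ whenever $\|A\delta\|_\infty\le R$. The Newton step is the zero of (5) with the last sum omitted. Algorithm 1 estimates that sum instead. Its parameters are

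$$
\gamma=\frac1{2\rho},\quad T=\Big\lceil2\kappa\log\frac2\varepsilon\Big\rceil,\quad L=\log\frac{8n(T+1)}p,\quad\theta=\frac{\varepsilon}{10\rho\kappa},\quad\nu=\frac{\theta}{2\kappa^2},\quad\eta=\frac{\theta^2}{\sigma^2L}.\tag{6}
$$

The two sketches it uses are specified in Lemmas 2 and 3. Proofs are in Sections 5 and 6.

---

**Algorithm 1: Sketched leave-out descent**

*Preprocessing, done once.*

1. Independently draw evaluation sketches $P_0,\dots,P_T$ and location sketches $(U_t,\omega_t)$ for $t=0,\dots,T-1$.
2. Store $P_ta_j$ and $U_ta_j$ for all $t$ and $j$.

*Query $\mathcal D$.* Set $\alpha_0=0\in\mathbb R^n$. For $t=0,\dots,T-1$:

1. Form $P_tA^\top\alpha_t$ and $U_tA^\top\alpha_t$ from the stored vectors.
2. Decode $U_tA^\top\alpha_t$ into a list $\mathcal C_t$ of indices.
3. For $j\in\mathcal C_t\cup\mathcal D$, compute $\hat u_j=\langle P_ta_j,P_tA^\top\alpha_t\rangle$ and $\pi_j=\min\{1,h_j\hat u_j^2/\eta\}$.
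4. Let $\mathcal S_t=\{j\in\mathcal C_t\setminus\mathcal D:\ |\hat u_j|\ge\theta,\ \omega_{t,j}\le\pi_j\}$.
5. Set $\beta_{t,j}=-g_j-h_j\hat u_j$ for $j\in\mathcal D$, $\ \beta_{t,j}=\psi_j(\hat u_j)/\pi_j$ for $j\in\mathcal S_t$, and $\beta_{t,j}=0$ otherwise.
6. Set $\alpha_{t+1}=\alpha_t-\gamma(\alpha_t+\beta_t)$.

*Output.* The sparse vector $\alpha_T$ and the predictor $\hat z(a)=\langle a,x^*\rangle+\langle P_Ta,P_TA^\top\alpha_T\rangle$.

---

For the analysis, put $\delta_t=H^{-1}A^\top\alpha_t$ and $\hat G_t=A^\top(\alpha_t+\beta_t)$. The algorithm never forms these vectors. Step 6 is equivalent to

$$\delta_{t+1}=\delta_t-\gamma H^{-1}\hat G_t.\tag{7}$$

### 3.1 Upper bound of the estimator

The first lemma shows that $H$ preconditions every deletion problem.

**Lemma 1.** Under Assumptions 1 and 2, the following hold.

(a) For all $\delta,\delta'$ there is a symmetric matrix $M$ with $G(\delta)-G(\delta')=M(\delta-\delta')$ and $\frac1{4\rho R}H\preceq M\preceq2\rho H$.

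(b) $G(\delta^*)=0$ and $2\sigma\|\delta^*\|_H\le\kappa^2$.

(c) If $\mathcal D=\{i\}$, then $\|a_i\|_{H^{-1}}\|\delta^*\|_H\le\sqrt\kappa\,|\langle a_i,\delta^*\rangle|$.

**Lemma 2 (evaluation sketch).** In expected time $\tilde O(m_1NR)$, where $m_1=O(L/\nu^2)$, one can draw $P\in\mathbb R^{m_1\times d}$ with the following property. For any fixed $\delta$ and any fixed list of $n$ vectors $a$, with probability at least $1-e^{-L}$, every $a$ in the list satisfies
$$|\langle Pa,PH\delta\rangle-\langle a,\delta\rangle|\le\nu\|a\|_{H^{-1}}\|\delta\|_H.$$

**Lemma 3 (location sketch).** In expected time $\tilde O(m_2NR)$, where $m_2=O(\kappa^4L^5/\theta^2)$, one can draw independent uniform variables $\omega_1,\dots,\omega_n\in(0,1]$ and a matrix $U\in\mathbb R^{m_2\times d}$ that depends on them. A decoder maps any vector in $\mathbb R^{m_2}$ to a list of at most $m_2$ indices in time $O(m_2)$. For any fixed $\delta$ with $\sigma\|\delta\|_H\le\kappa^2$, with probability at least $1-4e^{-L}$, the list decoded from $UH\delta$ contains every $j$ with
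$$4h_j\langle a_j,\delta\rangle^2\ge\eta\,\omega_j .$$

**Lemma 4.** Suppose Assumptions 1 and 2 hold. Condition on the rounds before $t$, and suppose that $\sigma\|\delta_t\|_H\le\kappa^2$. With probability at least $1-7e^{-L}$,
$$\|\hat G_t-G(\delta_t)\|_{H^{-1}}\le\frac{\varepsilon}{2\kappa}\|\delta_t\|_H.$$

### 3.2 Convergence analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Fix a set $\mathcal D$ with $|\mathcal D|\le k$ and a list of $n$ test vectors, both independent of the preprocessing. With probability at least $1-p/n$,
$$\|x^*+H^{-1}A^\top\alpha_T-x_{-\mathcal D}\|_H\le\varepsilon\,\|x_{-\mathcal D}-x^*\|_H,$$
and every test vector $a$ satisfies
$$|\hat z(a)-\langle a,x_{-\mathcal D}\rangle|\le2\varepsilon\,\|a\|_{H^{-1}}\|x_{-\mathcal D}-x^*\|_H .$$

**Remark 1.** The solutions are returned implicitly, since $n$ explicit solutions would occupy $nd$ words. Any one of them can be made explicit with one more linear solve. Once the $n$ leave-one-out queries have been answered, all $n$ predictors can be evaluated at a new point in time $O((n+d)m_1)$.

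### 3.3 Complexity analysis

**Corollary 1.** Preprocessing takes expected time $\tilde O(\kappa^8N/\varepsilon^2)$. Each query takes time $\tilde O(k\kappa^8/\varepsilon^2+\kappa^{16}/\varepsilon^4)$.

**Corollary 2.** Suppose Assumptions 1 and 2 hold with $k=1$. In expected time
$$\kappa^{O(1)}\,\tilde O\big(N/\varepsilon^2+n/\varepsilon^4\big)$$
one can compute $\hat z_1,\dots,\hat z_n$ that satisfy (3) with probability at least $1-p$. The factor $\kappa^{O(1)}$ is $e^{O(R)}$ for the logistic loss and $R^{O(1)}$ for the pseudo-Huber loss.

Every self-influence has magnitude at most $R$, as the proof of Lemma 1 shows. So (3) also gives every held-out prediction and held-out loss to additive error $\varepsilon R$. For logistic regression with $R=o(\log n)$, additive error $n^{-o(1)}$ is reached in time $N^{1+o(1)}$.

**Remark 2.** Suppose that we only have $\tilde x$ with $\|\nabla F(\tilde x)\|\le\zeta$. This point is the exact minimizer of $F-\langle\nabla F(\tilde x),\cdot\rangle$. Our proofs apply unchanged to that objective, because the linear term cancels in (5). By strong convexity, the linear term moves each minimizer by at most $\zeta$, so (3) holds with an extra additive error $O(\sigma\zeta)$. Such a point is found in $\tilde O(R\log(1/\zeta))$ passes over the data [7].

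## 4 Lower bounds for the leave-one-out problem

We use SETH for randomized algorithms: for every $\xi>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided with bounded error in time $O(2^{(1-\xi)v})$. In both theorems $\lambda=1$, and an algorithm must succeed with probability at least $2/3$.

**Theorem 2.** Assume SETH. For every $\xi>0$ there is $C$ such that no $O(n^{2-\xi})$-time algorithm computes all held-out predictions of logistic regression to additive error 1 on all instances with $d\le C\log n$ and $R\le C\log n$.

**Theorem 3.** Assume SETH. For every $\xi>0$ there are $C$ and $\varepsilon>0$ such that no $O(n^{2-\xi})$-time algorithm computes all held-out predictions for the hinge loss $\ell(z)=(1-z)_+$ to additive error $\varepsilon$ on all instances with $d\le C\log n$ and $R\le5$.

**Remark 3.** By Theorem 2, the factor $e^{O(R)}$ in Corollary 2 cannot be replaced by $e^{o(R)}$. By Theorem 3, the corollary does not extend to all convex Lipschitz losses.

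## 5 Bound analysis for the leave-one-out problem

### 5.1 The bound of the exact gradient

Apply Assumption 2 at $z_j$ with shift $u$, and at $z_j+u$ with shift $-u$. Together with $\psi_j'=0$ outside $[-R,R]$, this gives, for $|u|\ne R$,

$$
\frac{h_j}{2\rho}\le h_j+\psi_j'(u)\le2\rho h_j,\qquad|\psi_j'(u)|\le\rho h_j|u|.\tag{8}
$$

The function $\psi_j$ is continuous and $\psi_j(0)=0$. Hence, for all $u$,

$$|\psi_j(u)|\le\tfrac12\rho h_ju^2.\tag{9}$$

**Proof of Lemma 1.** (a) By (5) and (8), the identity holds with
$$M=I+\sum_{j\notin\mathcal D}\bar h_ja_ja_j^\top\qquad\text{for some }\bar h_j\in[h_j/(2\rho),\,2\rho h_j].$$
Thus $\frac1{2\rho}H_{-\mathcal D}\preceq M\preceq2\rho H$, where $H_{-\mathcal D}=I+\sum_{j\notin\mathcal D}h_ja_ja_j^\top$. Moreover,
$$H-H_{-\mathcal D}\preceq k\sigma^2I\preceq RH_{-\mathcal D},$$
so $H\preceq2RH_{-\mathcal D}$. This proves (a).

(b) Let $c=\sum_{i\in\mathcal D}g_ia_i=-\nabla F_{-\mathcal D}(x^*)=-G(0)$. Strong convexity gives $\|\delta^*\|\le\|c\|\le k\sigma$. Therefore $\|A\delta^*\|_\infty\le R$, and $G(\delta^*)=\nabla F_{-\mathcal D}(x_{-\mathcal D})=0$.

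Part (a) with the pair $(\delta^*,0)$ gives $c=M\delta^*$. Hence
$$\sigma^2\|\delta^*\|_H^2\le4\rho R\,\sigma^2\langle\delta^*,c\rangle\le4\rho R\,(k\sigma^2)^2\le4\rho R^3\le\kappa^4/4 .$$

(c) If $g_i=0$, then $\delta^*=0$ and there is nothing to prove. Otherwise $g_ia_i=M\delta^*$. Since $MH^{-1}M\preceq2\rho M$ and $H\preceq4\rho RM$,
$$|g_i|\,\|a_i\|_{H^{-1}}\|\delta^*\|_H\le\sqrt{2\rho\cdot4\rho R}\;\|\delta^*\|_M^2=\sqrt\kappa\,|g_i|\,|\langle a_i,\delta^*\rangle|.\qquad\blacksquare$$

### 5.2 The bound of the sketches

**Proof of Lemma 2.** Let $\bar E\in\mathbb R^{(n+d)\times d}$ be $E$ stacked on $I$, so that $\bar E^\top\bar E=H$. For all $a$ and $b$,
$$\langle\bar EH^{-1}a,\bar EH^{-1}b\rangle=a^\top H^{-1}b .$$
Let $\Pi$ be the random matrix of Lemma 5 with $m_1$ rows. Put $P^0=\Pi\bar EH^{-1}$ and $b=H\delta$, so that $\|b\|_{H^{-1}}=\|\delta\|_H$.

Recall that $L\ge\log n$. By Lemma 5 and a union bound, with probability at least $1-e^{-L}/2$, all $a$ in the list satisfy
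$$|\langle P^0a,P^0b\rangle-\langle a,\delta\rangle|\le\tfrac\nu2\|a\|_{H^{-1}}\|b\|_{H^{-1}},\qquad\|P^0a\|\le2\|a\|_{H^{-1}},\qquad\|P^0b\|\le2\|b\|_{H^{-1}}.$$

Each row of $P^0$ solves a linear system in $H$. Its right-hand side has norm at most $\sqrt{(n+d)(1+nR)}$ and is formed in time $O(N)$. By Lemma 7, in expected time $\tilde O(m_1NR)$ we obtain $P$ with
$$\|P-P^0\|_{\rm op}\le\frac{\nu}{10\sqrt{1+nR}},$$
except with probability $e^{-L}/2$. Then $\|(P-P^0)v\|\le\frac\nu{10}\|v\|_{H^{-1}}$ for all $v$. Replacing $P^0$ by $P$ therefore changes the inner product by at most
$$\Big(\frac{4\nu}{10}+\frac{\nu^2}{100}\Big)\|a\|_{H^{-1}}\|b\|_{H^{-1}}\le\frac\nu2\|a\|_{H^{-1}}\|b\|_{H^{-1}}.\qquad\blacksquare$$

**Proof of Lemma 3.** Put $v=E\delta$, $\tau=\sqrt\eta/2$ and $\mu=4\kappa^4L/\theta^2\ge1$. By (4) and (6), $\|v\|^2\le\mu\tau^2$. Let $w_j=v_j/\sqrt{\omega_j}$. Call $j$ *large* if $|w_j|\ge\tau$, and *small* otherwise. The large indices are exactly those that must be listed.

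*The truncated mass.* Let $Y=\sum_j\min\{1,w_j^2/\tau^2\}$. Splitting the range of $\omega_j$ at $1/n$ gives
$$\mathbb E\min\{1,w_j^2/\tau^2\}\le\frac1n+\frac{v_j^2}{\tau^2}\log n ,$$
so $\mathbb EY\le1+\mu\log n$. The terms of $Y$ are independent and lie in $[0,1]$, so $\mathbb Ee^Y\le e^{2\mathbb EY}$. By Markov's inequality, except with probability $e^{-L}$,
$$Y\le2\mathbb EY+L\le\bar Y\overset{\rm def}{=}5\mu L.$$
Fix $\omega$ for which this holds. There are at most $\bar Y$ large indices, and the small ones satisfy $\sum w_j^2\le\tau^2\bar Y$.

*One repetition.* Label the indices by strings of $l_0=\lceil\log_2n\rceil$ bits. Independently give each index a random sign and a uniformly random bucket among $W=\lceil34l_0\bar Y\rceil$. For each bucket, bit position and bit value, keep one counter. It is the signed sum of $w_j$ over the indices in that bucket whose label has that value at that position. The decoder reads one label from each bucket, choosing at each position the value whose counter is larger in magnitude. It discards labels that belong to no index.

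Fix a large $j$. Another large index shares its bucket with probability at most $\bar Y/W$. At each position, the contributions of the small indices to the two counters of this bucket have total second moment at most $\tau^2\bar Y/W$. So the probability that any of these $2l_0$ contributions exceeds $\tau/4$ in magnitude is at most $16l_0\bar Y/W$.

With probability at least $1/2$, neither event occurs. In that case $j$ is decoded even if every counter is perturbed by up to $\tau/8$: the counters that contain $j$ have magnitude at least $5\tau/8$, and the others in its bucket at most $3\tau/8$.

*All repetitions.* Use $\lceil\log_2(ne^L)\rceil$ independent repetitions. Every large index is then decoded, except with probability $e^{-L}$. The number of counters is $m_2=O(Ll_0W)=O(\mu L^4)$.

*Computing $U$.* The vector of counters is $Qv$, where $Q\in\mathbb R^{m_2\times n}$ does not depend on $\delta$ and has entries in $\{0,\pm\omega_j^{-1/2}\}$. Let $U^0=QEH^{-1}$, so that $U^0H\delta=Qv$.

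If $\min_j\omega_j<e^{-L}/n$, which has probability at most $e^{-L}$, set $U=0$. Otherwise each row of $U^0$ solves a system whose right-hand side has norm at most $n\sqrt{Rne^L}$. By Lemma 7, in expected time $\tilde O(m_2NR)$ we compute all rows to Euclidean accuracy $1/(8\sqrt{\mu(1+nR)})$, except with probability $e^{-L}$. Since
$$\|H\delta\|\le\sqrt{1+nR}\,\|\delta\|_H\le\tau\sqrt{\mu(1+nR)},$$
each counter is perturbed by at most $\tau/8$. The four failure events have total probability at most $4e^{-L}$. $\blacksquare$

### 5.3 The bound of the estimated gradient

**Proof of Lemma 4.** We drop the index $t$. Put $u_j=\langle a_j,\delta\rangle$, and define $\hat u_j$ and $\pi_j$ by the formulas of step 3 for all $j\in[n]$. The sketches of this round are independent of $\delta$, and $A^\top\alpha=H\delta$. By Lemma 2, except with probability $e^{-L}$,

$$
|\hat u_j-u_j|\le\nu\sigma\|\delta\|_H\le\theta/2\qquad\text{for all }j.\tag{10}
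$$

Fix $P$ for which (10) holds. The location sketch is independent of $P$. Define
$$\mathcal J=\{j\notin\mathcal D:|\hat u_j|\ge\theta\},\qquad\mathcal S'=\{j\in\mathcal J:\omega_j\le\pi_j\}.$$
By (10),

$$
\theta\le|\hat u_j|\le2|u_j|\quad(j\in\mathcal J),\qquad\qquad|u_j|\le\tfrac32\theta\quad(j\notin\mathcal J\cup\mathcal D).\tag{11}
$$

Every $j\in\mathcal S'$ satisfies $\eta\omega_j\le h_j\hat u_j^2\le4h_ju_j^2$. By Lemma 3, except with probability $4e^{-L}$, we have $\mathcal S'\subseteq\mathcal C$ and hence $\mathcal S=\mathcal S'$. On that event,

$$
\hat G-G(\delta)=\sum_{i\in\mathcal D}h_i(u_i-\hat u_i)a_i+\sum_{j\notin\mathcal D}e_ja_j+\sum_{j\in\mathcal J}X_j,\tag{12}
$$

where
$$e_j=\mathbf 1\{j\in\mathcal J\}\,\psi_j(\hat u_j)-\psi_j(u_j),\qquad X_j=\Big(\frac{\mathbf 1\{\omega_j\le\pi_j\}}{\pi_j}-1\Big)\psi_j(\hat u_j)\,a_j .$$
We bound the three sums without conditioning on the event $\mathcal S=\mathcal S'$.

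*The deleted points.* By (4) and (10), the first sum has $H^{-1}$-norm at most $k\sigma^2\nu\|\delta\|_H\le\theta\|\delta\|_H$.

*The bias.* For $j\in\mathcal J$, (8), (10) and (11) give $|e_j|\le\rho h_j\cdot2|u_j|\cdot\theta/2$. For the other $j\notin\mathcal D$, (9) and (11) give $|e_j|\le\frac34\rho\theta h_j|u_j|$. In both cases $|e_j|\le\rho\theta h_j|u_j|$. Using (4) twice,
$$\Big\|\sum_{j\notin\mathcal D}e_ja_j\Big\|_{H^{-1}}\le\Big(\sum_{j\notin\mathcal D}\frac{e_j^2}{h_j}\Big)^{1/2}\le\rho\theta\Big(\sum_jh_ju_j^2\Big)^{1/2}\le\rho\theta\|\delta\|_H .$$

*The sampling noise.* We may assume that $\mathcal J$ is not empty. Then (11) implies $\sigma\|\delta\|_H\ge\theta/2$. The $X_j$ are independent with mean zero, and $X_j=0$ when $\pi_j=1$. When $\pi_j<1$, (9) gives $\sigma|\psi_j(\hat u_j)|/\pi_j\le K$, where
$$K\overset{\rm def}{=}\frac{\rho\sigma\eta}2=\frac{\rho\theta^2}{2\sigma L}\le\frac{\rho\theta}L\|\delta\|_H .$$
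Hence $\|X_j\|_{H^{-1}}\le K$ and $\mathbb E\|X_j\|^2_{H^{-1}}\le\pi_jK^2$. By (11) and (4),
$$\sum_{j\in\mathcal J}\mathbb E\|X_j\|_{H^{-1}}^2\le K^2\cdot\frac{4\|\delta\|_H^2}\eta=\frac{\rho^2\theta^2}{L}\|\delta\|_H^2 .$$
By Lemma 6, except with probability $2e^{-L}$, the third sum has $H^{-1}$-norm at most $(\sqrt2+\frac23)\rho\theta\|\delta\|_H\le3\rho\theta\|\delta\|_H$.

The three bounds add up to at most $5\rho\theta\|\delta\|_H=\frac\varepsilon{2\kappa}\|\delta\|_H$. The failure probabilities add up to at most $7e^{-L}$. $\blacksquare$

## 6 Proof of the convergence and complexity results

### 6.1 Sketched leave-out descent

**Proof of Theorem 1.** Let $r_t=\|\delta_t-\delta^*\|_H$, so that $r_0=\|\delta^*\|_H$. We show by induction that $r_t\le r_0$ as long as no round has failed.

Suppose $r_t\le r_0$. By Lemma 1(b), $\sigma\|\delta_t\|_H\le2\sigma r_0\le\kappa^2$, so Lemma 4 applies. By Lemma 1(a,b), $G(\delta_t)=M(\delta_t-\delta^*)$, and the eigenvalues of $I-\gamma H^{-1/2}MH^{-1/2}$ lie in $[0,1-1/\kappa]$. If round $t$ succeeds, then

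$$
r_{t+1}\overset{\text{①}}{\le}\Big(1-\frac1\kappa\Big)r_t+\gamma\|\hat G_t-G(\delta_t)\|_{H^{-1}}
\overset{\text{②}}{\le}\Big(1-\frac1\kappa\Big)r_t+\frac\varepsilon{4\kappa}(r_t+r_0)
\le\Big(1-\frac1{2\kappa}\Big)r_t+\frac\varepsilon{4\kappa}r_0 .
$$

Here ① uses (7), and ② uses Lemma 4 and $\gamma\le1/2$. In particular $r_{t+1}\le r_0$. Unrolling the recursion gives
$$r_T\le\big(e^{-T/(2\kappa)}+\varepsilon/2\big)r_0\le\varepsilon r_0 .$$

The sketch $P_T$ is independent of $\delta_T$. By Lemma 2, every test vector satisfies
$$|\hat z(a)-\langle a,x_{-\mathcal D}\rangle|\le\|a\|_{H^{-1}}\big(\nu\|\delta_T\|_H+r_T\big)\le(2\nu+\varepsilon)\|a\|_{H^{-1}}r_0\le2\varepsilon\|a\|_{H^{-1}}r_0 .$$
The total failure probability is at most $(7T+1)e^{-L}\le p/n$. $\blacksquare$

**Proof of Corollary 1.** By (6), $m_1+m_2=\tilde O(\rho^2\kappa^6/\varepsilon^2)$ and $T=\tilde O(\kappa)$. Drawing the sketches takes expected time $\tilde O(T(m_1+m_2)NR)=\tilde O(\kappa^8N/\varepsilon^2)$. Multiplying them by $A^\top$ takes no longer.

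During a query, $\alpha_t$ has at most $k+Tm_2$ nonzero entries. A round therefore costs $\tilde O((k+Tm_2)(m_1+m_2))$, and there are $T$ rounds. $\blacksquare$

**Proof of Corollary 2.** Run Algorithm 1 with accuracy $\varepsilon/(2\sqrt\kappa)$. For each $i$, query $\mathcal D=\{i\}$ and return $\hat z_i=\hat z(a_i)$. Theorem 1, Lemma 1(c) and a union bound over $i$ give (3). Corollary 1 gives the running time, and Appendix B gives the values of $\rho$. $\blacksquare$

### 6.2 Lower bounds

Both theorems are reductions from the following problem.

**Definition 2.** An instance of $\mathrm{Gap}(C_0,\iota)$ consists of a threshold $\vartheta\in[\iota,1]$ and unit vectors $q_1,\dots,q_m,b_1,\dots,b_m$ with nonnegative entries, in dimension at most $C_0\log m$. It is a *yes* instance if $\max_{i,j}\langle q_i,b_j\rangle\ge\vartheta+\iota$. It is a *no* instance if this maximum is at most $\vartheta-\iota$.

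By Lemma 8, for every $\xi\in(0,1)$ there are $C_0$ and $\iota\in(0,1)$ such that this problem has no $O(m^{2-\xi/2})$-time algorithm under SETH. It suffices to treat such $\xi$. Fix these constants and let $m$ be large.

We write the model as $x=(x_0,y)$. *Anchor* points hold $x_0$ in place. *Query* points lie on the linear part of the loss, so deleting one pulls $y$ in the direction $q_i$. *Background* points lie on the flat part, and they resist this pull only if some $\langle q_i,b_j\rangle$ exceeds $\vartheta$.

We describe the instances with real entries. The objectives are 1-strongly convex, the losses are Lipschitz, and all minimizers have polynomially bounded norm. Rounding the entries to $O(\log m)$ bits therefore changes every prediction by $o(1)$.

**Proof of Theorem 2.** The logistic loss $\ell$ satisfies
$$\ell(z)=\ell(-z)-z,\qquad\max\{0,-z\}\le\ell(z)\le e^{-z}.$$
Put $s=(3/\iota)\log m$ and $m'=\lceil ms^3\rceil$. The data set consists of:

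- anchors: $2m'$ copies of $(s^{-1}\log2,\,0)$ and $m'$ copies of $(-s^{-1}\log2,\,0)$;
- background points $(\vartheta,\pm\sqrt s\,b_j)$ for $j\in[m]$;
- query points $(-2,\pm\sqrt s\,q_i)$ for $i\in[m]$.

Thus $m\le n=O(m\log^3m)$, $d=O(\log n)$ and $R\le s+4=O(\log n)$. Delete the point $(-2,-\sqrt s\,q_i)$, and let $(x_0,y)$ be the resulting minimizer.

*The first coordinate.* The derivative of the anchors' loss with respect to $x_0$ is
$$\frac{m'\log2}{s}\cdot\frac{2^{x_0/s}-2}{2^{x_0/s}+1}.$$
At $x_0=s\pm s^{-1/2}$, it has sign $\pm$ and magnitude $\Omega(m\sqrt s)$. Whatever $y$ is, all other terms contribute at most $6m+s+1$ in magnitude there. By convexity, $|x_0-s|\le s^{-1/2}$.

*The remaining coordinates.* Fix $x_0$ at its optimal value, and apply $\ell(z)=\ell(-z)-z$ to every remaining query point. The terms linear in $y$ cancel in pairs, except for $-\langle q,y\rangle$, where $q=\sqrt s\,q_i$. So $y$ minimizes $\frac12\|y-q\|^2+\Phi(y)$, where $\Phi$ is a sum of $4m-1$ terms of the forms
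$$\ell\big(\vartheta x_0\pm\sqrt s\langle b_j,y\rangle\big)\qquad\text{and}\qquad\ell\big(2x_0\mp\sqrt s\langle q_l,y\rangle\big).$$
With $\Delta=\langle q,q-y\rangle$, the held-out prediction is
$$-2x_0-\langle q,y\rangle=-3s+\Delta+o(1).$$
At $y=0$, every argument of $\ell$ in $\Phi$ is at least $\iota s-1$. Hence $\Phi(0)\le4me^{1-\iota s}=O(m^{-2})$.

In a no instance, the arguments are also at least $\iota s-1$ at $y=q$. So $\Phi(q)=O(m^{-2})$, and Lemma 9(a) gives $\Delta=o(1)$ for every $i$.

In a yes instance, choose $i,j$ with $\langle q_i,b_j\rangle\ge\vartheta+\iota$. The affine function $y\mapsto\langle\sqrt s\,b_j,y\rangle-\vartheta x_0$ lies below $\Phi$, and its value at $q$ is at least $\iota s-1$. Lemma 9(b) gives $\Delta=\Omega(\iota^2s)$, which tends to infinity.

Predictions with additive error 1 therefore decide the instance. An $O(n^{2-\xi})$-time algorithm would do so in time $O(m^{2-\xi/2})$, a contradiction. $\blacksquare$

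**Proof of Theorem 3.** The data set consists of:

- anchors: $12m$ copies of $(1,0)$ and $6m$ copies of $(-1,0)$;
- background points $(1+\vartheta,\pm b_j)$ for $j\in[m]$;
- query points $(0,\pm q_i)$ for $i\in[m]$.

Then $n=22m$ and $R\le5$. Delete $(0,-q_i)$.

At $x_0=1$, the anchors' loss has left slope $-6m$ and right slope $6m$. The other terms have total slope at most $4m+1$ in magnitude. So the minimizer has $x_0=1$.

Apply $(1-z)_+=1-z+(z-1)_+$ to the remaining query points. As before, $y$ minimizes $\frac12\|y-q_i\|^2+\Phi(y)$, where now $\Phi$ is a sum of terms
$$(\pm\langle b_j,y\rangle-\vartheta)_+\qquad\text{and}\qquad(\pm\langle q_l,y\rangle-1)_+ .$$
We have $\Phi(0)=0$. The held-out prediction is $-1+\Delta$, where $\Delta=\langle q_i,q_i-y\rangle$.

In a no instance, $\Phi(q_i)=0$, so $\Delta=0$ for every $i$ by Lemma 9(a). In a yes instance, Lemma 9(b) gives $\Delta\ge\iota^2/4$ for some $i$. Accuracy $\varepsilon=\iota^2/10$ decides the instance. $\blacksquare$

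## 7 Conclusions

For losses with stable curvature and constant $R$, all $n$ leave-one-out solutions can be approximated to any fixed relative accuracy in nearly linear time, on every data set. For logistic regression, under SETH, the complexity changes from almost linear to almost quadratic at $R=\Theta(\log n)$.

The results are theoretical. The powers of $\kappa$ in Corollary 1 are large and have not been optimized. We do not know whether the term $n/\varepsilon^4$ can be reduced to $n/\varepsilon^2$.

## Appendix A. Auxiliary lemmas

**Lemma 5** (Achlioptas [29], with polarization). Let $\Pi$ have $m$ rows of independent uniform entries $\pm m^{-1/2}$. There is an absolute constant $c>0$ such that, for fixed $v,v'$ and $\nu\in(0,1)$,
$$\Pr\big[|\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle|>\nu\|v\|\|v'\|\big]\le4e^{-c\nu^2m}.$$

**Lemma 6** (Bernstein's inequality in Hilbert space [30]). Let $X_j$ be independent mean-zero vectors in a Hilbert space, with $\|X_j\|\le K$ and $\sum_j\mathbb E\|X_j\|^2\le V$. With probability at least $1-2e^{-L}$,
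$$\Big\|\sum_jX_j\Big\|\le\sqrt{2VL}+\tfrac23KL .$$

**Lemma 7** (randomized coordinate descent [31]). Given $b$, $\zeta>0$ and $p'\in(0,1)$, one can compute $v$ such that $\|v-H^{-1}b\|\le\zeta$ with probability at least $1-p'$, in expected time $O\big(NR\log(2+\|b\|/(\zeta p'))\big)$.

*Proof.* Let $y^*$ minimize $f(y)=\frac12y^\top(I+EE^\top)y-\langle y,Eb\rangle$. Then $H^{-1}b=b-E^\top y^*$, and
$$f(0)-f(y^*)\le\tfrac12\|b\|^2,\qquad f(y)-f(y^*)\ge\tfrac12\|E^\top(y-y^*)\|^2 .$$
The function $f$ is 1-strongly convex, and its Hessian has diagonal entries at most $2R$. Exact minimization along a uniformly random coordinate therefore multiplies the expected gap by at most $1-1/(2nR)$. If $b-E^\top y$ is maintained, a step costs $O(N/n)$ in expectation. Return $b-E^\top y$ after $\lceil2nR\log(2+\|b\|^2/(\zeta^2p'))\rceil$ steps, and apply Markov's inequality. $\blacksquare$

**Lemma 8.** Assume SETH. For every $\xi'\in(0,1/2)$ there are $C_0$ and $\iota\in(0,1)$ such that $\mathrm{Gap}(C_0,\iota)$ has no bounded-error algorithm running in time $O(m^{2-\xi'})$.

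*Proof.* Rubinstein [27] proves that, under SETH, there are $C_1$ and $\varepsilon_1>0$ with the following property. Given two sets of $m$ strings in $\{0,1\}^D$, with $D=\lceil C_1\log m\rceil$, the smallest Hamming distance between the sets cannot be approximated within a factor $1+\varepsilon_1$ in time $O(m^{2-\xi'})$.

Choose $c>0$ so small that a Hamming ball of radius $cD$ has at most $\sqrt m$ points. If the smallest distance is at most $cD$, enumerating these balls finds it exactly in time $\tilde O(m^{3/2})$.

Otherwise, map each string $v$ to the unit vector $(v,\mathbf 1-v)/\sqrt D$. Two strings at distance $h$ get inner product $1-h/D$. Run a solver for the gap problem at $\vartheta=\iota,2\iota,\dots$, repeating each run a constant number of times to reduce the error probability. This determines the smallest distance to within $3\iota D$. Since that distance exceeds $cD$, we obtain a $(1+\varepsilon_1)$-approximation when $\iota$ is small enough. $\blacksquare$

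**Lemma 9.** Let $\Phi\ge0$ be a finite convex function. Let $y$ minimize $\frac12\|y-q\|^2+\Phi(y)$, and put $\Delta=\langle q,q-y\rangle$.

(a) $|\Delta|\le\|q\|\sqrt{2\Phi(q)}$.

(b) Suppose an affine function with gradient $b\ne0$ lies below $\Phi$ and has value at least $\Gamma>0$ at $q$. Then
$$\Delta\ge\min\Big\{\frac\Gamma2,\ \frac{\Gamma^2}{4\|b\|^2}\Big\}-\Phi(0).$$

*Proof.* Comparing the objective at $y$ and at $q$ gives $\frac12\|y-q\|^2\le\Phi(q)$, which implies (a).

For (b), the vector $q-y$ is a subgradient of $\Phi$ at $y$. Hence
$$\Delta=\|q-y\|^2+\langle y,q-y\rangle\ge\|q-y\|^2+\Phi(y)-\Phi(0).$$
The affine minorant gives $\Phi(y)+\|b\|\|q-y\|\ge\Gamma$, so one of these two nonnegative terms is at least $\Gamma/2$. $\blacksquare$

## Appendix B. Losses that satisfy the assumptions

Both losses below satisfy Assumption 1. For Assumption 2, note that a ratio lying in $[1/t,t]$ differs from 1 by at most $t-1$.

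**Logistic loss.** Here $|\ell'''|\le\ell''$, so $\ell''(z+u)/\ell''(z)$ lies in $[e^{-|u|},e^{|u|}]$. For $|u|\le R$, we have $e^{|u|}-1\le e^R\min\{1,|u|\}$. So $\rho=e^R$ is valid.

**Pseudo-Huber loss.** Let $\ell_j(z)=\sqrt{1+(z-y_j)^2}$ for a response $y_j$. Then $\ell_j''=\ell_j^{-3}$. Since $\ell_j$ is 1-Lipschitz and at least 1, the ratio $\ell_j''(z+u)/\ell_j''(z)$ lies in $[(1+|u|)^{-3},(1+|u|)^3]$. For $|u|\le R$, we have $(1+|u|)^3-1\le8R^3\min\{1,|u|\}$. So $\rho=8R^3$ is valid.
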